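\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\title{\LARGE \bf Local prices make log-linear learning polynomial in a concave network allocation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the network allocation problem of Fagnani and Franci, in which units store data on neighbors with hard capacity limits, act one at a time, and never withdraw data. Their log-linear learning algorithm converges to a Gibbs measure when Hall's condition holds strictly. For separable concave objectives and units that stay online, we show that the same measure can be approximated in polynomial time on all these instances and from every initial state. Each resource chooses how many slots to offer and adjusts a price, observing only whether one of its own slots is vacant. The time is polynomial, of large degree, in a bound known to the units on their number, the total data and capacity, the range of the objective divided by the noise, and the inverse accuracy. For integer-valued objectives this gives an exact optimum with high probability. We also prove that time-homogeneous local algorithms whose only state is the allocation need exponential time, already on a path with a linear objective.
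\end{abstract}

\section{Introduction}

In a cooperative storage network every participant has data to back up and space to lend. Fagnani and Franci \cite{FF} modeled the placement of the data as a potential game and proposed to solve it by log-linear learning. Two features set their game apart from the usual ones. Capacities are hard, so a unit cannot use a resource that others have filled. Moreover, stored data can be moved but never withdrawn. Hence every rearrangement has to pass through the free space, which may be a single slot in the whole network.

The results of \cite{FF} say that this is enough in the long run. The allocation is completed whenever Hall's condition holds. If the condition is strict, the law of the allocation tends to a Gibbs measure, which concentrates on the optimum when the noise is small. No bound on the time is given. The tuning of the parameters and the use of other utility functions are left there for future work.

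This paper asks whether a learning rule that obeys the same restrictions can converge in polynomial time under the same hypotheses on the network. We consider objectives that are sums of concave terms, and we assume that units stay online. The answer depends on whether the units have memory.

Without memory the answer is negative. If the allocation is the only state of a time-homogeneous local algorithm, then no choice of utilities or transition rates avoids exponential time, even on a path.

With two integers per resource the answer is positive. A resource keeps the number of slots that it offers and a price. Users and resources play log-linear learning at the current prices. Each price drifts slowly upward, and is lowered while the resource has a vacant slot on offer. Let $S$ be a bound, known to all units, on the number of units plus the total data and capacity, and on the range of the objective divided by the noise. From every initial state we prove that:
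\begin{enumerate}
\item[(i)] if an allocation exists, one is reached in expected time polynomial in $S$;
\item[(ii)] if the allocations are connected by moves of single units, then after a time polynomial in $S$ the law of the allocation stays within $1/S$ of the Gibbs measure of \cite{FF}.
\end{enumerate}
The hypothesis in (ii) follows from the strict Hall condition, and it is necessary for any algorithm of this kind. Nothing else is assumed about the degrees or the spare capacity. The dependence on the inverse noise is polynomial, so the noise can be made small enough to single out the exact optimum of an integer-valued objective. The exponents are large, and we do not claim that our parameters are practical.

The main difficulty is that, at wrong prices, the allocation can take exponentially long to equilibrate. The vacancies seen by a resource then need not resemble their equilibrium values, and the usual separation of time scales is not available. We prove instead a one-sided estimate that holds out of equilibrium: the resources whose prices are furthest below the right level are almost never vacant. These prices therefore rise. Once no price is far too low, a Poincar\'e inequality for a single moving vacancy shows that equilibrium has been reached.

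After a review of the literature, Section \ref{sec:model} recalls the model and Section \ref{sec:alg} defines the algorithm. Section \ref{sec:analysis} contains the analysis, which ends with Theorem \ref{th:complete}, Theorem \ref{th:main} and Corollary \ref{cor:opt}. Section \ref{sec:lower} proves the lower bound for algorithms without memory. Some open questions close the paper.

\subsection{Related Work}

Log-linear learning goes back to \cite{Blume}, and we use its binary version \cite{MS}. Adding state variables to a game for the purpose of optimization is an idea of \cite{LM}. Finite-time guarantees are exponential in the number of players for general potential games \cite{MOK}. They are polynomial in that number for interchangeable players \cite{SS,MOK}, and for extension parallel congestion games if players may also swap strategies \cite{Kleer}. Connectivity under surplus versions of Hall's condition is studied in much greater generality in \cite{Wd}.

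For a central planner our problem is known to be tractable. The optimum is a convex cost flow. Sampling the Gibbs measure includes sampling bipartite perfect matchings, solved in \cite{JSV} by learning weights for the holes along an annealing schedule. Polynomial algorithms for bounded contingency tables and for integer flows with log-concave weights are recent \cite{OAI,CL}. The methods of \cite{JSV,CL} relax the constraints and tune their weights centrally, using chains that mix rapidly at every stage. Auction algorithms \cite{BCT} optimize by local price changes, but they are initialized so that complementary slackness holds approximately. Our process starts anywhere, never exceeds a capacity and never unassigns data.

The price rule is in the spirit of the Wang--Landau algorithm \cite{WL} and of adaptive CSMA \cite{JW}. Several ideas in the proofs also have earlier sources. The induction in Lemma \ref{lem:count} is the one used in \cite{LMY} for the log-concavity of lattice point counts, which in turn extends an argument of \cite{CI}. Repeated conditioning on the sum of two samples is called iterated folding in \cite{Gan}. Flows with a moving defect are the states of the worm algorithm \cite{PS}, and congestion bounds along couplings appear in \cite{CFJ,CVY}. Lemma \ref{lem:stat} is a form of the local stationarity principle of \cite{LMRRW}.

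\section{The storage model}\label{sec:model}

We follow the notation of \cite{FF}. A set $\mc X$ of $n$ units is linked by a directed graph $\mc G=(\mc X,\mc E)$. As a \emph{user}, unit $x$ has $\alpha_x$ atoms of data to store in its out-neighborhood $N_x$. As a \emph{resource}, unit $y$ has room for $\beta_y$ atoms. A \emph{partial allocation state} is a matrix $W$ of nonnegative integers, supported on $\mc E$, such that
$$W^x:=\sum_yW_{xy}\le\alpha_x,\qquad W_y:=\sum_xW_{xy}\le\beta_y .$$
It is an \emph{allocation state} if $W^x=\alpha_x$ for all $x$. The set of allocation states is $\mc W$.

\subsection{Existence and connectivity of allocations}

By Hall's theorem, $\mc W\ne\emptyset$ if and only if
\begin{equation}\label{hall}
\sum_{x\in D}\alpha_x\le\sum_{y\in N(D)}\beta_y\qquad\forall D\subseteq\mc X,
\end{equation}
where $N(D)=\bigcup_{x\in D}N_x$. We say that $\mc W$ is \emph{connected} if it is nonempty and any two of its elements are joined by a sequence of allocation states in which one row changes at a time. It is proved in \cite[Section 4]{FF} that $\mc W$ is connected when (\ref{hall}) is strict for every nonempty $D$.

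Let $Y$ be the set of resources $y$ such that $W_y<\beta_y$ for some $W\in\mc W$. A single user cannot change a column without changing its sum. Therefore
\begin{equation}\label{frozen}
\text{if $\mc W$ is connected and $y\notin Y$, then column $y$ is constant on $\mc W$.}
\end{equation}
This is the only consequence of connectivity that we use.

\subsection{The optimal allocation problem}

We consider objectives
\begin{equation}\label{psi}
\Psi(W)=\sum_{(x,y)\in\mc E}f_{xy}(W_{xy})+\sum_{y\in\mc X}g_y(W_y),
\end{equation}
where $f_{xy}$ is concave on $\{0,\dots,\alpha_x\}$ and $g_y$ is concave on $\{0,\dots,\beta_y\}$. The main example of \cite{FF}, with $f_{xy}(j)=C^{all}j+C^{agg}j^2$ and $g_y(j)=-C_y^{con}j^2$, has this form when $C^{agg}\le0$. We write $\|\Psi\|$ for the sum, over all the functions $f_{xy}$ and $g_y$, of the maximum minus the minimum.

For an inverse noise $\gamma>0$, the Gibbs measure is
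$$\mu(W)=Z^{-1}e^{\gamma\Psi(W)},\qquad W\in\mc W,$$
with $Z$ the normalizing constant. Under the strict Hall condition it is the limit law of the algorithm of \cite{FF}. From now on $S$ is any integer with
\begin{equation}\label{size}
S\ge\max\Big\{100,\ \ 2n+1+\sum_x(\alpha_x+\beta_x),\ \ \gamma\|\Psi\|\Big\}.
\end{equation}

\section{The game with prices and the algorithm}\label{sec:alg}

We let the two roles of a unit act as separate players. Resource $y$ offers $k_y$ slots, with $W_y\le k_y\le\beta_y$. The pair $\omega=(W,k)$ is a \emph{configuration}, and it is \emph{complete} if $W\in\mc W$. The number of \emph{vacancies} at $y$ is
$$m_y=k_y-W_y .$$
Resource $y$ also keeps an integer $p_y$ with $|p_y|\le S^2$, and posts the price $p_y/\gamma$. A user pays for the slots that it fills. A resource is credited for the slots that it offers and bears their congestion cost. The utilities are
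$$U_x=\sum_{y\in N_x}\Big(f_{xy}(W_{xy})-\frac{p_y}{\gamma}W_{xy}\Big),\qquad U'_y=g_y(k_y)+\frac{p_y}{\gamma}k_y .$$

\subsection{The algorithm}

Put $\delta=S^{-4}$ and $r=S^{-30}$. The algorithm is the continuous time Markov process $(W(t),k(t),p(t))$ with the following transitions. The symbol $\Delta$ denotes the change that a transition causes.
\begin{enumerate}
\item[(M1)] \emph{Allocation.} If $W^x<\alpha_x$, $y\in N_x$ and $m_y\ge1$, user $x$ stores a new atom in $y$ at rate $1$.
\item[(M2)] \emph{Distribution.} If $W_{xy'}\ge1$, $y\in N_x\setminus\{y'\}$ and $m_y\ge1$, user $x$ moves one atom from $y'$ to $y$ at rate $1/(1+e^{-\gamma\Delta U_x})$.
\item[(M3)] \emph{Supply.} Each change of $k_y$ by $\pm1$ that respects $W_y\le k_y\le\beta_y$ occurs at rate $1/(1+e^{-\gamma\Delta U'_y})$.
\item[(M4)] \emph{Price.} If $p_y<S^2$, then $p_y$ increases by one at rate $r\delta$. If $p_y>-S^2$ and $m_y\ge1$, then $p_y$ decreases by one at rate $r$.
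\end{enumerate}
A user needs to know only the prices of its neighbors and which of them have a vacancy. A resource looks only at itself. The total transition rate out of any state is at most $S^3$.

For a complete configuration $\omega$ and any real vector $p$, define
$$w(\omega)=\exp\Big(\gamma\sum_{(x,y)\in\mc E}f_{xy}(W_{xy})+\gamma\sum_yg_y(k_y)\Big),\qquad \pi_p(\omega)=\frac{w(\omega)\,e^{p\cdot m}}{Z}.$$
We identify $\mc W$ with the complete configurations having $m=0$. On these $\pi_p$ coincides with $\mu$, whatever $p$ is. Write $\omega\sim\omega'$ if two complete configurations differ by a move (M2) or (M3). The rate of that move is $\pi_p(\omega')/(\pi_p(\omega)+\pi_p(\omega'))$. Thus, at fixed prices, these moves are reversible with respect to $\pi_p$.

\section{Analysis of the algorithm}\label{sec:analysis}

This section establishes two results:
\begin{enumerate}
\item if $\mc W\neq\emptyset$, the allocation is completed in expected time at most $S^{52}$;
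\item if $\mc W$ is connected, the law of $W(t)$ is within $1/S$ of $\mu$ for all $t\ge S^{85}$.
\end{enumerate}
We assume $\mc W\ne\emptyset$ throughout. Two quantities organize the proof. The first is
$$\Phi(p)=1+\sum_{y\in Y}\frac1{h_y},\qquad\text{where } h_y=\pi_p(m=\1_y)$$
and $\1_y$ is a unit vector. It is large when some price is too low. The second is defined for a probability $\nu$ on complete configurations:
$$\mc D_p(\nu)=\sum_{\{\omega\sim\omega'\}}\min\{\pi_p(\omega),\pi_p(\omega')\}\,\big(F(\omega)-F(\omega')\big)^2,\qquad F=\sqrt{\nu/\pi_p}.$$
The sum is over unordered pairs. It is small when $\nu$ is nearly stationary at prices $p$. Propositions \ref{prop:one} and \ref{prop:many} are static inequalities involving $\Phi$ and $\mc D_p$. The dynamics enters only after them.

\subsection{Flows with log-concave weights}

Consider any directed multigraph without loops. Each arc $e$ has a weight function $w_e$ on the integers, which is positive and log-concave on a finite interval and zero elsewhere. A \emph{flow} is an integer vector $V$ indexed by the arcs. Its weight is $w(V)=\prod_ew_e(V_e)$, and its divergence $\partial V$ is the outflow minus the inflow at each node. Let $Z(c)$ be the total weight of the flows of divergence $c$, and let $[A,B]$ be the set of flows lying between $A$ and $B$ in every coordinate.

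Paths and cycles are simple, may traverse arcs in either direction, and are identified with their signed incidence vectors. We use two standard facts. First, flow polytopes with integer data have integer vertices. Second, a flow of divergence $0$ is a sum of cycles that agree with it in sign, and a flow of divergence $\1_v-\1_u$ is such a sum plus one path from $v$ to $u$, also agreeing in sign.

Fix integer vectors $b,b'$ such that $b-b'$ is $0$ or of the form $\1_u-\1_v$. A \emph{box} is a nonempty product $K=\prod_e\{l_e,\dots,l'_e\}$. Put $\sigma_K=l+l'$ and $K(c)=\{V\in K:\partial V=c\}$. The map $V\mapsto\sigma_K-V$ is a reflection of $K$. Call $K$ \emph{balanced} if $\partial\sigma_K=b+b'$. In that case $|K(c)|=|K(b+b'-c)|$ for all $c$.

The \emph{children} of a balanced box $K$ are the nonempty boxes $K'=K\cap(\sigma-K)$, where $\sigma$ is a flow with $\partial\sigma=b+b'$ and $\sigma\ne\sigma_K$. Since $\sigma_{K'}=\sigma$, they are distinct, balanced, and strictly smaller than $K$. A point $V\in K$ lies in $K'$ exactly when $\sigma-V\in K(b+b'-\partial V)$. Hence
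\begin{equation}\label{children}
\text{each $V\in K$ lies in exactly $|K(\partial V)|-1$ children of $K$.}
\end{equation}

Weights reduce to boxes as follows. The function $j\mapsto w_e(j)w_e(\sigma_e-j)$ is log-concave and symmetric about $\sigma_e/2$. So it is a nonnegative combination of indicators of intervals with that center. Multiplying over the arcs, we get coefficients $\lambda_K\ge0$ with
\begin{equation}\label{fold}
w(V)w(\sigma-V)=\sum_{K:\,\sigma_K=\sigma}\lambda_K\,\I\{V\in K\}.
\end{equation}
Summing over $\sigma$ with $\partial\sigma=b+b'$ gives
\begin{equation}\label{fold2}
\sum_{K\text{ balanced}}\lambda_K\,\I\{V\in K\}=w(V)\,Z(b+b'-\partial V).
\end{equation}

\begin{lemma}\label{lem:count}
For every balanced box $K$ and every $c$, we have $|K(b)|\ge1$ and $|K(c)|\le|K(b)|$. Moreover,
$$Z(c)\,Z(b+b'-c)\le Z(b)\,Z(b').$$
\end{lemma}
\begin{proof}
The real vector $\sigma_K/2$ satisfies the bounds of $K$ and has divergence $(b+b')/2$. If $b=b'$, integrality gives a point of $K(b)$. Otherwise add an arc $(u,v)$ with bounds $[0,1]$ and value $1/2$, so that the divergence becomes $b$. Integrality now gives a point of $K(b)$ or of $K(b')$, and these sets have the same size.

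Put $z=|K(b)|$ and $z'=|K(c)|$. By (\ref{children}) and induction on $|K|$,
$$z'(z'-1)=\sum_{K'}|K'(c)|\le\sum_{K'}|K'(b)|=z(z-1),$$
where $K'$ runs over the children. As $z\ge1$, this gives $z'\le z$. Finally, (\ref{fold2}) shows that $Z(c)Z(b+b'-c)=\sum_K\lambda_K|K(c)|$, with $K$ balanced, and each term is largest at $c=b$.
\end{proof}

\begin{lemma}\label{lem:couple}
Let $b-b'=\1_u-\1_v\ne0$ and $Z(b)Z(b')>0$. There is a random pair $(A,B)$ such that $A$ and $B$ have laws proportional to $w$ on the flows of divergence $b$ and $b'$, the difference $B-A$ is a path from $v$ to $u$, and, for every flow $V$ of positive weight,
\begin{equation}\label{congestion}
\P(V\in[A,B])\le\frac{w(V)\,Z(b+b'-\partial V)}{Z(b)\,Z(b')}\le\frac{w(V)}{Z(\partial V)} .
\end{equation}
\end{lemma}
\begin{proof}
For each balanced $K$ we define a nonnegative function $Q_K$ on $K(b)\times K(b')$, extended by zero. Put $z=|K(b)|$. If $z=1$, let $Q_K$ be $1$ on the unique pair $(A,B)$. Here $B-A$ is a path, because a cycle $C$ in its decomposition would give a second point $A+C$ of $K(b)$. If $z\ge2$, put
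\begin{equation}\label{Qrec}
Q_K=\frac1{z-1}\sum_{K'\text{ child of }K}Q_{K'} .
\end{equation}
By (\ref{children}) and induction, all row and column sums of $Q_K$ equal one. Using also $|K(\partial V)|\le z$, the same induction gives
\begin{equation}\label{Qload}
\sum_{(A,B):\,V\in[A,B]}Q_K(A,B)\le\I\{V\in K\}.
\end{equation}
Let $(A,B)$ have law $\sum_K\lambda_KQ_K/(Z(b)Z(b'))$. The marginals and the first inequality in (\ref{congestion}) follow from (\ref{fold2}). The second inequality is Lemma \ref{lem:count}.
\end{proof}

\subsection{A single vacancy}

We apply these lemmas to the \emph{allocation network}. Its nodes are a user copy and a resource copy of each unit, and a root $o$. There are at most $S$ of them. For $(x,y)\in\mc E$ there is an arc from user $x$ to resource $y$ with weight $e^{\gamma f_{xy}}$. From each resource $y$ there is an arc to $o$ with weight $e^{\gamma g_y}$. From now on $b$ equals $\alpha_x$ at user $x$, zero at the resources, and $-\sum_x\alpha_x$ at $o$. A complete configuration with vacancies $m$ is the same thing as a flow of positive weight and divergence $b+\sum_ym_y(\1_y-\1_o)$.

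For any node $v$ put $b_v=b+\1_v-\1_o$ and $Z_v=Z(b_v)$. Let $\Omega_v$ be the set of flows of positive weight and divergence $b_v$. We say that these flows have their \emph{defect} at $v$, and we call $v$ \emph{reachable} if $Z_v>0$. Then $\Omega_o=\mc W$ and $Z_o=Z$. The reachable resources are those of $Y$, and $h_y=e^{p_y}Z_y/Z$.

Each $\Omega_v$, as well as the set of complete configurations, has at most $S^S$ elements. Positive weights differ by a factor at most $e^S$, and $S^Se^S\le e^{S^2/10}$. Hence, for reachable $v$, for $V\in\Omega_v$, and for $\max_y|p_y|\le S^2$,
\begin{equation}\label{crude}
\Big|\log\frac{Z_v}Z\Big|\le\frac{S^2}{10},\qquad \frac{w(V)}{Z_v}\ge e^{-S^2/10},\qquad \frac{\pi_p(\omega)}{\sum_{\omega'}\pi_p(\omega')}\ge e^{-3S^3}.
\end{equation}

We first bound the variance under $\mu$ by differences along cycles.

\begin{lemma}\label{lem:cycles}
There is a nonnegative function $q$ on $\Omega_o\times\Omega_o$, supported on pairs whose difference is a cycle, such that for every function $F$ and every flow $V$
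\begin{align}
\Var_\mu F&\le\sum_{A,B}q(A,B)\,(F(A)-F(B))^2,\label{cyc1}\\
\sum_{(A,B):\,V\in[A,B]}q(A,B)&\le4S^4\,\frac{w(V)\,Z(2b-\partial V)}{Z^2}.\label{cyc2}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: a lifted network.} Let $M=2S^2$. Replace each user--resource arc $e=(x,y)$ by an arc from $x$ to a new node $v_e$, with weight $w_e/\binom{2M}M$, followed by $2M$ parallel \emph{binary} arcs from $v_e$ to $y$, each with weight $1$ on $\{0,1\}$. There are at most $S^4$ binary arcs. Every cycle contains one, because the other arcs form a forest.

A \emph{lift} of $V$ keeps all the values of $V$ and sets exactly $M+V_e$ of the binary arcs of each $e$ to one. Its divergence is $\partial V$ plus a fixed vector, and every flow of positive weight with such a divergence is a lift. The lifts of $V$ have total weight $w(V)\vartheta(V)$, where
$$\vartheta(V)=\prod_{e\in\mc E}\frac{\binom{2M}{M+V_e}}{\binom{2M}{M}},\qquad 1-\frac1M\sum_{e\in\mc E}V_e^2\le\vartheta(V)\le1 .$$
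In particular $\vartheta\ge1/2$ on $\Omega_o$. Let $\tilde b$ be the divergence of the lifts of $\Omega_o$, and regard $F$ as a function on these lifts. Boxes below are in the lifted network and are balanced for the pair $(\tilde b,\tilde b)$. Put
$$\Gamma_K=\frac12\sum_{A\in K(\tilde b)}\big(F(A)-F(\sigma_K-A)\big)^2 .$$
Since $Z^2\Var_\mu F=\frac12\sum_{A,B}w(A)w(B)(F(A)-F(B))^2$, the bound on $\vartheta$ and (\ref{fold}) give
\begin{equation}\label{varfold}
Z^2\Var_\mu F\le4\sum_K\lambda_K\Gamma_K .
\end{equation}

\emph{Step 2: induction on boxes.} Put $z=|K(\tilde b)|$. Call a binary arc $i=(u,v)$ \emph{free} in $K$ if its range in $K$ is $\{0,1\}$. Deleting a free arc $i$ leaves a box that is balanced for $(\tilde b,\tilde b-\1_u+\1_v)$. Its flows with these two divergences correspond to the points of $K(\tilde b)$ with value $0$ and with value $1$ on $i$, and there are $z/2$ of each kind. Its children correspond to the children of $K$ in which $i$ is free. The construction of Lemma \ref{lem:couple} thus gives a function $Q^i_K$ on pairs of points of $K(\tilde b)$ that differ by a cycle through $i$. It satisfies (\ref{Qload}). Put $Q_K^i=0$ if $i$ is not free. For $z\ge3$, (\ref{Qrec}) reads
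\begin{equation}\label{Qirec}
Q^i_K=\frac1{z/2-1}\sum_{K'\text{ child of }K}Q^i_{K'} .
\end{equation}
We claim that
\begin{equation}\label{claim}
\Gamma_K\le\sum_i\sum_{A,B}Q^i_K(A,B)\,(F(A)-F(B))^2 .
\end{equation}
If $z=1$, then $\Gamma_K=0$. If $z=2$, the two points differ by a single cycle, since otherwise a third point would exist. This cycle contains a free binary arc $i$, and $Q^i_K$ gives mass one to the pair. This proves (\ref{claim}) for $z=2$.

Let $z\ge3$, and let $\bar F$ be the average of $F$ on $K(\tilde b)$. Grouping pairs by their sum,
$$\Gamma_K+\sum_{K'}\Gamma_{K'}=\frac12\sum_{A,B\in K(\tilde b)}(F(A)-F(B))^2=z\sum_{A\in K(\tilde b)}(F(A)-\bar F)^2\ge\frac z2\,\Gamma_K .$$
So $\Gamma_K\le(z/2-1)^{-1}\sum_{K'}\Gamma_{K'}$, and (\ref{claim}) follows from (\ref{Qirec}) by induction.

\emph{Step 3: projection.} Let $q$ be the image of $4Z^{-2}\sum_{K,i}\lambda_KQ^i_K$ in the original network, with the pairs $A=B$ discarded. A lifted cycle projects to a cycle or to zero. Inequality (\ref{cyc1}) follows from (\ref{varfold}) and (\ref{claim}).

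If $V\in[A,B]$, then $V$ agrees on each arc with $A$ or with $B$. So some lift of $V$ lies between any given lifts of $A$ and $B$. Sum (\ref{Qload}) over the lifts of $V$ and over the binary arcs, and apply (\ref{fold2}) in the lifted network. Since $\vartheta\le1$, we obtain (\ref{cyc2}).
\end{proof}

On $\hat\Omega=\bigcup_v\Omega_v$ define $\hat\mu(V)=w(V)/Z_v$ for $V\in\Omega_v$. Two elements of $\hat\Omega$ are \emph{adjacent} if they differ by $\pm1$ on a single arc, which then joins their defects. Put
$$\hat{\mc D}(F)=\sum_{\{V,V'\}\text{ adjacent}}\min\{\hat\mu(V),\hat\mu(V')\}\,(F(V)-F(V'))^2,$$
and $\|F\|_v^2=\sum_{V\in\Omega_v}\hat\mu(V)F(V)^2$.

\begin{lemma}\label{lem:worm}
For every function $F$ on $\hat\Omega$ the following hold.
\begin{enumerate}
\item[(i)] If $u$ and $v$ are reachable, then $(\|F\|_u-\|F\|_v)^2\le S\,\hat{\mc D}(F)$.
\item[(ii)] If $\mc W$ is connected, then $\Var_\mu F\le S^{14}\,\hat{\mc D}(F)$.
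\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $u\neq v$, and couple $A\in\Omega_u$ and $B\in\Omega_v$ by Lemma \ref{lem:couple}. Add the arcs of the path $B-A$ to $A$ one at a time, starting from $u$. This gives a walk in $\hat\Omega\cap[A,B]$ with at most $S$ steps. By (\ref{congestion}), it uses a given pair $\{V,V'\}$ with probability at most $\min\{\hat\mu(V),\hat\mu(V')\}$. By Cauchy--Schwarz, $\E(F(A)-F(B))^2\le S\hat{\mc D}(F)$. The triangle inequality in $L^2$ concludes.

(ii) To add a cycle to a flow, we let the defect wander until it meets the cycle, take it once around, and bring it back the way it came.

\emph{Step 1: hitting times.} Define a discrete time chain $P$ on $\hat\Omega$. Each arc incident to the defect is selected with probability $1/(2S)$. Its value is changed by $\pm1$ so as to move the defect to its other end. The change $V\to V'$ is accepted with probability $\min\{1,\hat\mu(V')/\hat\mu(V)\}$, and it is rejected if $V'\notin\hat\Omega$. The chain is lazy and reversible for $\hat\mu$, with Dirichlet form $\hat{\mc D}/(2S)$.

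Let $v$ be reachable. If a function $G$ vanishes on $\Omega_v$, then (i) gives $\sum_u\|G\|_u^2\le S^2\hat{\mc D}(G)$. So the chain killed on $\Omega_v$ has norm at most $1-1/(2S^3)$ in $L^2(\hat\mu)$. By (\ref{crude}), from any $V$ it survives $L:=S^5$ steps with probability at most
$$\big(1-1/(2S^3)\big)^L\sqrt{S/\hat\mu(V)}\le1/2 .$$

\emph{Step 2: a walk from $A$ to $B$.} Let $q(A,B)>0$ and $C=B-A$. The cycle $C$ changes the column of some resource, so by (\ref{frozen}) it contains a reachable node. Run the chain $X_0=A,X_1,\dots$ until the first time $\tau$ at which the defect is at a node $u$ of $C$. By Step 1, $\P(\tau\le L)\ge1/2$. No arc of $C$ is selected in these $\tau$ steps. Weights are products over arcs, so $(X_t+C)_{t\le\tau}$ is the chain started at $B$ and stopped in the same way.

Join $X_\tau$ to $X_\tau+C$ by adding the arcs of $C$ one at a time, going backward from $u$. Call this walk the \emph{loop}. Its states are $X_\tau+C_{a,u}\in\Omega_a$, where $C_{a,u}$ is the segment of $C$ from a node $a$ to $u$. For $a=u$, both the empty segment and the whole cycle occur.

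Let $\Sigma_A$, $\Sigma_B$ and $\Sigma_C$ be the sums of the squared increments of $F$ along $(X_t)_{t\le\tau}$, along $(X_t+C)_{t\le\tau}$, and along the loop. By Cauchy--Schwarz,
\begin{equation}\label{three}
(F(A)-F(B))^2\le6\,\E\big[\I\{\tau\le L\}\,(L\Sigma_A+L\Sigma_B+S\Sigma_C)\big].
\end{equation}

\emph{Step 3: congestion.} We sum (\ref{three}) against $q$. By (\ref{cyc2}), both marginals of $q$ are at most $4S^4\hat\mu$. As $\hat\mu$ is invariant for $P$, the terms $L\Sigma_A$ and $L\Sigma_B$ each contribute at most $4S^4L^2\hat{\mc D}(F)/S=4S^{13}\hat{\mc D}(F)$.

Next fix $U\in\Omega_a$, a reachable node $u$, and $t\le L$. We bound the total weight of the loops that visit $U$ and have $\tau=t$ and entry node $u$. For such a loop, $V=A+C_{a,u}$ lies in $[A,B]$ and has divergence $b^*=b+\1_a-\1_u$.

Define a chain $P^*$ in the same way as $P$, on the flows of positive weight and divergence $b^*+\1_v-\1_o$ with $v$ reachable. Use the measure $w/Z_v$, with the original constants $Z_v$. This measure is invariant for $P^*$. The shifted trajectory $(X_j+C_{a,u})_{j\le t}$ goes from $V$ to $U$. Since no arc of $C$ is involved, it has the same probability under $P^*$ as $(X_j)_{j\le t}$ has under $P$. By (\ref{cyc2}), the weight in question is at most
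$$4S^4\,\frac{Z(2b-b^*)}{Z}\sum_{V:\,\partial V=b^*}\frac{w(V)}Z\,(P^*)^t(V,U)\le4S^4\,\frac{Z(2b-b^*)}{Z}\,\frac{w(U)}{Z_u}\le4S^4\hat\mu(U).$$
The last step is Lemma \ref{lem:count} for the pair $(b_u,b)$, because $b_a+(2b-b^*)=b_u+b$.

Summing over $u$ and $t$, the loops through $U$ have weight at most $8S^{10}\hat\mu(U)$. This applies to both ends of any step, so the term $S\Sigma_C$ contributes at most $8S^{11}\hat{\mc D}(F)$. By (\ref{cyc1}),
$$\Var_\mu F\le6\,(8S^{13}+8S^{11})\,\hat{\mc D}(F)\le S^{14}\hat{\mc D}(F).\qedhere$$
\end{proof}

A flow with its defect at a user is not a state of the algorithm. The next proof removes these flows.

\begin{proposition}\label{prop:one}
Let $\nu$ be a probability on complete configurations and let $p$ be any price vector. Write $\Phi=\Phi(p)$ and $\mc D=\mc D_p(\nu)$.
\begin{enumerate}
\item[(i)] For every $y\in Y$, we have $\nu(m=0)\le2\Phi\,\nu(m=\1_y)+2S\Phi\mc D$.
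\item[(ii)] If $\mc W$ is connected, then $\|\nu-\mu\|_{TV}^2\le\nu(m\ne0)+S^{14}\Phi\mc D$.
\end{enumerate}
\end{proposition}
\begin{proof}
The function $F=\sqrt{\nu/\pi_p}$ is defined on $\Omega_o$ and on the sets $\Omega_y$ with $y\in Y$. On these sets $\hat\mu\le\Phi\pi_p$. Now let $V\in\Omega_x$ for a user $x$. Its neighbors are the flows $V^y\in\Omega_y$ obtained by removing one atom of $x$ from a resource $y$. There is at least one. Choose $y^*$ maximizing $\pi_p(V^y)$, and set $F(V)=F(V^{y^*})$.

For $y\ne y^*$, the configurations $V^y$ and $V^{y^*}$ differ by a move (M2), and this pair determines $V$. By the choice of $y^*$, the term of $\{V,V^y\}$ in $\hat{\mc D}(F)$ is at most $\Phi$ times the term of $\{V^y,V^{y^*}\}$ in $\mc D$. The term of $\{V,V^{y^*}\}$ is zero. All remaining adjacent pairs are moves (M3). Hence $\hat{\mc D}(F)\le\Phi\mc D$.

We have $\nu(m=0)=\|F\|_o^2$ and $\nu(m=\1_y)=h_y\|F\|_y^2$, so (i) follows from Lemma \ref{lem:worm}(i). For (ii), the standard bound by the Hellinger affinity gives
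$$\|\nu-\mu\|_{TV}^2\le1-(\E_\mu F)^2=\nu(m\ne0)+\Var_\mu F,$$
and Lemma \ref{lem:worm}(ii) applies.
\end{proof}

\subsection{Many vacancies}

At wrong prices there may be many vacancies at once, and $\nu$ may be far from equilibrium even if $\mc D_p(\nu)$ is small. The following estimate holds nevertheless.

\begin{proposition}\label{prop:many}
For every probability $\nu$ on complete configurations, every $p$ and every $y\in Y$,
$$\nu(m_y\ge1)\le4h_y\,\big(1+2S\,\Phi(p)\,\mc D_p(\nu)\big).$$
\end{proposition}
\begin{proof}
We build paths at well chosen reference prices and then reweight them.

\emph{Step 1: reference prices.} Let $Z[m]$ be the total weight $w$ of the complete configurations with vacancies $m$. If $Z[m]>0$, then $Z[m']>0$ for $0\le m'\le m$. Lemma \ref{lem:count} gives
$$Z[m+\1_z+\1_{z'}]\,Z[m]\le Z[m+\1_z]\,Z[m+\1_{z'}]$$
for all resources $z,z'$, equal or not. Thus $Z[m+\1_z]/Z[m]$ is nonincreasing in $m$ where it is defined, and $Z[m]\le Z\prod_{z\in Y}(Z_z/Z)^{m_z}$.

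Put $\eta=1/(4n)$. Choose real prices $p^\circ$ with $e^{p_z^\circ}Z_z/Z=\eta$ for $z\in Y$, and write $\pi^\circ=\pi_{p^\circ}$. Since $(1-\eta)^{-n}\le4/3$,
\begin{equation}\label{ref}
1\le\sum_\omega\pi^\circ(\omega),\qquad \eta\le\pi^\circ(m_z\ge1)\le\frac43\eta\quad(z\in Y).
\end{equation}

\emph{Step 2: paths that remove a vacancy.} For each $z\in Y$, add to the allocation network an \emph{extra arc} $(o,z)$ with weight $e^{p_z^\circ j}$ for $0\le j\le\beta_z$. Denote weights in this network by $w^\circ$ and $Z^\circ$. Its flows of positive weight and divergence $b$ are the complete configurations, with $m$ on the extra arcs, and their weight is $Z\pi^\circ$. Those of divergence $b_z$ are the complete configurations with $m_z\ge1$, with $m-\1_z$ on the extra arcs, and their weight is $Ze^{-p_z^\circ}\pi^\circ$.

Lemma \ref{lem:couple} gives $A$ with law proportional to $\pi^\circ$ and $B$ with law $\pi^\circ(\,\cdot\mid m_y\ge1)$, such that $B-A$ is a path from $y$ to $o$. Only its last arc can be an extra arc. Call the pair \emph{good} if it is not.

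Suppose that $B=B_0$ and that the last arc is the extra arc of $z$. Let $V$ be $B_0$ with one more unit on that arc. Then $V\in[A,B]$ and $b+b_y-\partial V=b_z$. By the first inequality in (\ref{congestion}) and by (\ref{ref}), this event has probability at most
$$\frac{w^\circ(B_0)}{Z^\circ(b_y)}\cdot\frac{e^{p^\circ_z}Z^\circ(b_z)}{Z^\circ(b)}\le\frac43\,\eta\,\P(B=B_0).$$
Summing over $z$ gives $\P(\text{good}\mid B)\ge2/3$.

For a good pair, let $y=z_0,z_1,\dots,z_l$ be the resources on the path. Let $\omega_i$ be $A$ plus the part of the path from $z_i$ to $o$, and put $\omega_{l+1}=A$. Then
$$B=\omega_0\sim\omega_1\sim\dots\sim\omega_{l+1}=A,$$
and for $i\le l$ the vacancy vector of $\omega_i$ is that of $A$ plus $\1_{z_i}$. With $\chi=\pi_p(A)/\pi^\circ(A)$, it follows that
\begin{equation}\label{tilt}
\frac{\pi_p(\omega_i)}{\pi^\circ(\omega_i)}=\chi\,\frac{h_{z_i}}\eta\qquad(i\le l).
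\end{equation}

\emph{Step 3: reweighting.} Let $F=\sqrt{\nu/\pi_p}$. By (\ref{ref}), (\ref{tilt}) and the bound on $\P(\text{good}\mid B)$,
$$\nu(m_y\ge1)=\pi^\circ(m_y\ge1)\,\E\Big[\frac{\pi_p(B)}{\pi^\circ(B)}F(B)^2\Big]\le2h_y\,\E\big[\I\{\text{good}\}\,\chi F(B)^2\big].$$
We use $F(B)^2\le2F(A)^2+2S\sum_i(F(\omega_i)-F(\omega_{i+1}))^2$. By (\ref{ref}), $\E[\chi F(A)^2]\le1$.

Fix an ordered pair $\omega\sim\omega'$, and consider the event that $(A,B)$ is good and $(\omega,\omega')=(\omega_i,\omega_{i+1})$ for some $i$. The pair $(\omega,\omega')$ determines $z=z_i$, the resource that loses a vacancy. By (\ref{congestion}), the event has probability at most $\pi^\circ(\omega)/\pi^\circ(m_z\ge1)\le\pi^\circ(\omega)/\eta$. By (\ref{tilt}), the integral of $\chi$ over the event is therefore at most $\pi_p(\omega)/h_z\le\Phi(p)\pi_p(\omega)$.

The integral is also at most $\Phi(p)\pi_p(\omega')$. For a move (M2), argue in the same way with the resource that gains a vacancy. For a move (M3) we have $\omega'=A$, and $\P(A=\omega')\le\pi^\circ(\omega')$. Summing over ordered pairs,
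$$\E\big[\I\{\text{good}\}\,\chi F(B)^2\big]\le2+4S\,\Phi(p)\,\mc D_p(\nu).\qedhere$$
\end{proof}

\subsection{The prices and the convergence time}

Start the algorithm from any complete configuration and any prices. Let $\zeta$ be an independent exponential time with mean $T=S^{39}$, and let $\mc L$ be the generator. For every function $\varphi$ of the state, integration by parts gives
\begin{equation}\label{dynkin}
\E\,\mc L\varphi(\omega(\zeta),p(\zeta))=\frac1T\Big(\E\,\varphi(\omega(\zeta),p(\zeta))-\varphi(\omega(0),p(0))\Big).
\end{equation}
Denote by $\nu_p$ the law of $\omega(\zeta)$ given $p(\zeta)=p$, whenever this event has positive probability.

\begin{lemma}\label{lem:stat}
For every such $p$, we have $\mc D_p(\nu_p)\le S^{-25}$.
\end{lemma}
\begin{proof}
Let $\mc L_p$ be the generator of (M2) and (M3) at prices $p$, and put $\kappa=Sr$. Price moves have total rate at most $2nr$, and $2nr+1/T\le\kappa$. Apply (\ref{dynkin}) to the indicator of a state $(\omega,p)$. Dropping the inflow from other prices and the initial term, we get
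$$(\nu_p\mc L_p)(\omega)\le\kappa\,\nu_p(\omega).$$
So $\nu'=\nu_p-\kappa^{-1}\nu_p\mc L_p$ is a probability. The same inequality shows that the support of $\nu_p$ is closed under the moves and contains that of $\nu'$. All sums below are over this support.

Let $\bar\pi$ be $\pi_p$ normalized, and put $G=\nu_p/\bar\pi$. By reversibility,
$$\sum_{\{\omega\sim\omega'\}}\frac{\bar\pi(\omega)\bar\pi(\omega')}{\bar\pi(\omega)+\bar\pi(\omega')}\,(G(\omega)-G(\omega'))\log\frac{G(\omega)}{G(\omega')}=\kappa\sum_\omega(\nu'-\nu_p)(\omega)\log G(\omega).$$
The left side is at least $2\mc D_p(\nu_p)$, because $(s-t)\log(s/t)\ge4(\sqrt s-\sqrt t)^2$. On the right, $\log G\le3S^3$ by (\ref{crude}), and $\sum_\omega\nu_p\log G\ge0$. Hence $\mc D_p(\nu_p)\le\frac32\kappa S^3\le S^{-25}$.
\end{proof}

\begin{proposition}\label{prop:prices}
At time $\zeta$,
$$\P(\Phi>S^8)\le S^{-2},\qquad \P(m\ne0,\ \Phi\le S^8)\le S^{-3}.$$
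\end{proposition}
\begin{proof}
A price move multiplies $1/h_y$ by $e$ or by $1/e$. Therefore
$$\mc L\Phi\le r\sum_{y\in Y}\frac1{h_y}\Big(2\,\I\{m_y\ge1\}-\frac\delta2\,\I\{p_y<S^2\}\Big).$$
If $p_y=S^2$, then $1/h_y\le1$ by (\ref{crude}). Average over $\nu_p$, and use Proposition \ref{prop:many}, Lemma \ref{lem:stat} and $n\le S/2$:
$$\E[\mc L\Phi\mid p]\le r\Big(8n\,(1+2S^{-24}\Phi)-\frac\delta2(\Phi-1-n)\Big)\le r\Big(5S-\frac\delta4\,\Phi\Big).$$
Take $\varphi=\log(S^8+\Phi)$. By concavity, $\mc L\varphi\le\mc L\Phi/(S^8+\Phi)$. By (\ref{crude}), $1\le\Phi\le e^{2S^2}$, so $\varphi$ varies by at most $2S^2$. Now (\ref{dynkin}) gives
$$\frac\delta4\,\E\,\frac{\Phi}{S^8+\Phi}\le\frac{5S}{S^8}+\frac{2S^2}{rT}=7S^{-7}.$$
Hence $\P(\Phi>S^8)\le56S^{-3}\le S^{-2}$.

Next take $\varphi=p_y$ in (\ref{dynkin}). This gives
$$\P(m_y\ge1,\ p_y>-S^2)\le\delta+\frac{2S^2}{rT}\le2S^{-4}.$$
Only resources of $Y$ can have vacancies. By (\ref{crude}), $\Phi\le S^8$ implies $p_y>-S^2$ for all $y\in Y$. A union bound proves the second claim.
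\end{proof}

We can now prove the first main result.

\begin{theorem}\label{th:complete}
Assume that
\begin{enumerate}
\item $(\mc G,\alpha,\beta)$ satisfies (\ref{hall});
\item $\Psi$ has the separable concave form (\ref{psi}), and $S$ satisfies (\ref{size}).
\end{enumerate}
Then, from every initial state, the algorithm (M1)--(M4) reaches an allocation state in expected time at most $S^{52}$, and $W(t)\in\mc W$ from then on.
\end{theorem}
\begin{proof}
Suppose that the current row sums are $\alpha'\ne\alpha$, and choose $x$ with $\alpha'_x<\alpha_x$. Until the next move (M1), the process coincides with the algorithm for the instance $(\mc G,\alpha',\beta)$, started from a complete configuration. The bound $S$ is valid for that instance, and we apply the previous results to it.

Delete atoms from an element of $\mc W$ until the row sums are $\alpha'$. At least one atom of $x$ is deleted. So some $y\in N_x$ belongs to the set $Y$ of the smaller instance. Average Proposition \ref{prop:one}(i) over the prices with $\Phi\le S^8$. By Lemma \ref{lem:stat} and Proposition \ref{prop:prices}, at time $\zeta$,
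$$1-S^{-2}-S^{-3}\le2S^8\,\P(m=\1_y)+2S^{-16}.$$
Thus $\P(m=\1_y)\ge S^{-8}/4$.

Generate all transitions from one Poisson clock of rate $S^3$. When $m_y\ge1$, its next ring produces the move (M1) of $x$ into $y$ with probability $S^{-3}$. So, from any state, a trial of mean duration at most $T+1$ allocates a new atom with probability at least $S^{-11}/4$. By repeating trials, the expected wait for a new atom is at most $5S^{50}$. There are at most $S$ atoms, and none is ever withdrawn.
\end{proof}

The second main result is the following.

\begin{theorem}\label{th:main}
Assume that
\begin{enumerate}
\item $\mc W$ is connected, as happens when (\ref{hall}) is strict for all nonempty $D$;
\item $\Psi$ has the separable concave form (\ref{psi}), and $S$ satisfies (\ref{size}).
\end{enumerate}
Then, from every initial state, the algorithm (M1)--(M4) satisfies
$$\|\P(W(t)\in\cdot\,)-\mu\|_{TV}\le1/S\qquad\text{for all }t\ge S^{85}.$$
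\end{theorem}
\begin{proof}
Suppose first that the initial configuration is complete. If $\Phi(p)\le S^8$, then Proposition \ref{prop:one}(ii) and Lemma \ref{lem:stat} give
$$\|\nu_p-\mu\|_{TV}^2\le\nu_p(m\ne0)+S^{-3}.$$
By Proposition \ref{prop:prices} and Jensen's inequality, the law of $W(\zeta)$ is within
$$S^{-2}+\sqrt{2S^{-3}}\le1/(4S)$$
of $\mu$. By the Markov property, the same holds for $W(t+\zeta)$, for every $t\ge0$.

We now remove the random time. The state at time $t$ is obtained by running a fixed discrete chain for a Poisson number of steps with mean $S^3t$. By Pinsker's inequality, Poisson laws with means $a$ and $a+d$ are within $d/\sqrt a$ in total variation. Hence the laws of $W(t)$ and $W(t+\zeta)$ are within $T\sqrt{S^3/t}$. For $t\ge S^{84}$ this is at most $S^{-3/2}$, and so the law of $W(t)$ is within $1/(2S)$ of $\mu$.

Finally, take any initial state and $t\ge S^{85}$. By Theorem \ref{th:complete} and Markov's inequality, the allocation is complete by time $t/2$ except with probability $2S^{-33}$. Apply the previous bound from the completion time, using the strong Markov property.
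\end{proof}

\begin{corollary}\label{cor:opt}
Let $\mc W$ be connected and let $\Psi$ have the form (\ref{psi}). Given $\theta>0$ and $\varepsilon\in(0,1)$, choose
$$\gamma=\theta^{-1}\Big(\log(2/\varepsilon)+\log n\sum_x\alpha_x\Big),$$
and let $S\ge2/\varepsilon$ satisfy (\ref{size}). Then, from every initial state and for all $t\ge S^{85}$,
$$\P\Big(W(t)\in\mc W,\ \ \Psi(W(t))>\max_{\mc W}\Psi-\theta\Big)\ge1-\varepsilon .$$
If $\Psi$ is integer-valued and $\theta=1$, this event says that $W(t)$ is an exact maximizer.
\end{corollary}
\begin{proof}
We have $|\mc W|\le n^{\sum_x\alpha_x}$. Hence $\mu(\Psi\le\max_{\mc W}\Psi-\theta)\le|\mc W|e^{-\gamma\theta}\le\varepsilon/2$, and Theorem \ref{th:main} applies.
\end{proof}

The smallest admissible $S$ in the corollary is polynomial in $n$, $\sum_x(\alpha_x+\beta_x)$, $\|\Psi\|/\theta$ and $1/\varepsilon$.

\medskip
{\bf Remark:} The first assumption of Theorem \ref{th:main} cannot be weakened. If users act one at a time and never withdraw data, the process stays in one connected component of $\mc W$. Its law cannot then come arbitrarily close to $\mu$ unless $\mc W$ is connected.

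\medskip
{\bf Remark:} Concavity cannot be dropped from Corollary \ref{cor:opt} unless $\mathrm{NP}=\mathrm{RP}$. Take an instance of the strongly NP-complete problem 3-Partition, with item sizes at least $2$. Let the items be users and the bins be resources. Add one resource of capacity one, and link every unit to all resources other than itself. Then (\ref{hall}) is strict. Use the quadratic objective of \cite{FF} with $C_y^{con}=1$ and $C^{agg}=(\sum_x\alpha_x)^2$. Splitting an item costs at least $2C^{agg}$, which exceeds the whole congestion term. So a maximizer splits no item if and only if the partition exists.

\section{Algorithms without memory}\label{sec:lower}

We now show that some state beyond the allocation is needed. A \emph{memoryless algorithm of radius $\rho$} assigns to each instance a time-homogeneous Markov process on $\mc W$, in which every transition changes one row and has rate at most one. The rates of user $x$ may depend in any way on $\mc G$, $\alpha$, $\beta$, the names of the units and the whole current allocation. They may depend on $\Psi$ only through the terms that involve a unit within undirected distance $\rho$ of $x$. With units always on and activation rates at most one, the algorithm of \cite{FF} is of this kind for any fixed $\gamma$ and any utilities that are local in this sense.

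\begin{theorem}\label{th:lower}
For all integers $\rho,d\ge1$ there is a family of instances on a path with $O(\rho d)$ units with the following properties.
\begin{enumerate}
\item All $\alpha_x,\beta_x$ are $0$ or $1$, the set $\mc W$ is connected, and $\Psi$ is linear and integer-valued with $\|\Psi\|=O(\rho d)$.
\item Suppose that a memoryless algorithm of radius $\rho$ is at a maximizer with probability at least $2/3$ at all times $t\ge t_0$, on every instance of the family and from every allocation state. Then $t_0\ge\frac23\,4^d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\ell=(2d+1)(2\rho+1)+2$. Take resources $y_0,\dots,y_\ell$ with capacity one and no data, and users $x_1,\dots,x_\ell$ with one atom and no capacity. User $x_i$ is linked to $y_{i-1}$ and $y_i$. An allocation state is determined by the index $j$ of the empty resource, and only $x_i$ can make the transitions between $i-1$ and $i$. So $\mc W$ is connected.

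Give $x_i$ the reward $c_i$ for using $y_{i-1}$, and set all other terms to zero. Then $\Psi(j)=c_1+\dots+c_j$. Put $c_1=-\ell$ and $c_\ell=\ell$. Divide the other users into $2d+1$ consecutive blocks of length $2\rho+1$. The central user of block $a$ has reward $\xi_a\in\{-1,1\}$, and the others have reward zero. The family is indexed by the sign vector $\xi$. The unique maximizer is $j=\ell$ if most signs are positive, and $j=0$ otherwise.

On each instance the algorithm is a birth and death chain. The rates of a user in block $a$ depend on $\xi$ only through $\xi_a$, and those of $x_1$ and $x_\ell$ do not depend on $\xi$. All rates toward the maximizer must be positive. Either value of one sign is compatible with either majority, so all rates are positive on all instances. The stationary law $\pi^\xi$ is therefore unique, and it gives the maximizer mass at least $2/3$.

Put $H_j(\xi)=\log(\pi^\xi(j)/\pi^\xi(0))$. By detailed balance, $H_j$ is the sum over $i\le j$ of the logarithms of the ratios of the two rates of $x_i$. Let $J$ be the last index of block $d$. Then there are constants $\theta_a$, $\kappa$ and $\kappa'$ with
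$$H_\ell(\xi)=\kappa+\sum_{a\le2d+1}\theta_a\xi_a,\qquad H_J(\xi)=\kappa'+\sum_{a\le d}\theta_a\xi_a .$$
We have $H_\ell\ge\log2$ for a positive majority and $H_\ell\le-\log2$ for a negative one. Changing $\xi_a$ when the other signs are tied shows that $\theta_a\ge\log2$.

Let $\xi$ be positive on the first $d$ blocks and negative on the others. Its maximizer is $0$, so $H_J(\xi)\le0$. It follows that $H_J(-\xi)\le-2d\log2$. Run the instance $-\xi$, whose maximizer is $\ell$, from the state $0$. By stationarity, the chain is at $J$ at any given time with probability at most $\pi^{-\xi}(J)/\pi^{-\xi}(0)\le4^{-d}$. So the expected number of jumps from $J$ to $J+1$ by time $t_0$ is at most $t_04^{-d}$. Such a jump is needed to reach $\ell$, and hence $t_04^{-d}\ge2/3$.
\end{proof}

For fixed $\rho$, this bound is exponential in the number of units. On the same instances, Corollary \ref{cor:opt} gives a polynomial time.

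\section{Conclusions}

For separable concave objectives and units that stay online, both asymptotic results of \cite{FF} hold in polynomial time once the resources adjust their supply and their prices. No further hypothesis on the network is needed, and time-homogeneous local algorithms without memory cannot match this guarantee.

We have not tried to optimize the exponents, and it would be useful to know how fast the prices may really move. Our bounds are polynomial in the numerical values of the data rather than in their bit length. It is also natural to ask whether the result extends to units that switch on and off, and to users whose valuations satisfy gross substitutes without being separable.

\end{document}
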